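\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib,hyperref}

\newcommand{\myalg}{\ensuremath{\mathsf{GN}(\lambda)}}
\newcommand{\sgd}{\ensuremath{\mathsf{ScaledGD}(\lambda)}}
\newcommand{\T}{\top}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Preconditioning Makes Overparameterized Low-Rank Training\\ Follow Full-Matrix Training}
\author{Claude}
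\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Damped preconditioning is known to accelerate overparameterized matrix sensing while preserving generalization. We prove a principle that holds for every smooth loss, convex or not. Started near zero, with weight decay, a tiny random perturbation and a small learning rate, gradient descent on the factors of $W=LR^\T$ with the damped Gauss--Newton preconditioner reproduces the \emph{entire trajectory} of proximal gradient descent on the full matrix with a nuclear norm penalty. If that trajectory has rank at most $k$ and satisfies a margin condition, factors of rank $O(k\log(1/\varepsilon))$ follow it to accuracy $\varepsilon$, regardless of its conditioning. With no low-rank hypothesis, rank $\widetilde O(\varepsilon^{-2})$ suffices to follow ordinary full-matrix gradient descent over a fixed time horizon, which is optimal up to a logarithm. In particular, preconditioned low-rank adaptation of a smooth neural network learns the same function as full fine-tuning, up to $\varepsilon$, at a rank that is independent of the sample size and doubly logarithmic in the width. Without preconditioning, tracking fails for a linear loss on $n\times n$ matrices at every rank up to $n-2$.
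\end{abstract}

\section{Introduction}

Matrix sensing, matrix completion and the fine-tuning of neural networks all ask for a matrix $W\in\reals^{n_1\times n_2}$ that makes a smooth loss $f$ small. The classical way to favor low rank is to solve
\begin{equation}\label{eq:nuc}
\min_W\quad f(W)+\mu\|W\|_*
\end{equation}
by proximal gradient descent, which for $\mu=0$ is ordinary full-matrix training. This requires storing a full matrix and, for $\mu>0$, computing a singular value decomposition at each step. The usual remedy is to train two thin factors with weight decay \citep{burer,hu}:
\begin{equation}\label{eq:fac}
\min_{L\in\reals^{n_1\times r},\,R\in\reals^{n_2\times r}}\quad f_\mu(L,R):=f(LR^\T)+\frac\mu2\big(\|L\|_\fro^2+\|R\|_\fro^2\big).
\end{equation}
For large $r$ the two problems have the same optimal value \citep{srebro}, but their algorithms behave very differently. For matrix sensing, \citet{xu} showed that a damped preconditioner and a small random initialization give fast recovery even when $r$ exceeds the true rank. They asked whether this extends to general low-rank optimization and to neural networks. Three obstacles stand in the way.
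\begin{itemize}
\item \textbf{General losses.} There is no planted matrix and no restricted isometry property (RIP) to organize the proof, and $f$ may be nonconvex.
\item \textbf{Dependence on the path.} When many matrices fit the data, the trajectory decides which one is learned. Matching the training loss of the full method does not mean matching its predictions.
\item \textbf{Changing rank.} To first order, a step on the factors cannot move $W$ in a direction orthogonal to both factors. The full trajectory keeps creating such directions, and is arbitrarily ill-conditioned each time it does.
\end{itemize}
This leads to the following question:
\begin{center}
\emph{Can a preconditioned gradient method on the factors reproduce the whole trajectory of full-matrix training, for any smooth loss, at nearly the smallest possible rank?}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
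\toprule
reference & loss & guarantee\\ \midrule
\citet{xu} & sensing with RIP & recovery from random initialization\\
\citet{diaz} & convex, with growth & local linear convergence\\
\citet{takeda} & general & best match to one full gradient step\\
\citet{schott} & smooth & trajectory, if the gradient is nearly tangent\\
\citet{feischl} & smooth & trajectory, up to the least-squares defect\\ \midrule
\textbf{Theorem~\ref{thm:main}} & smooth & proximal trajectory, $r=O(k\log(1/\varepsilon))$\\
\textbf{Theorem~\ref{thm:gd}} & smooth & gradient descent trajectory, $r=\widetilde O(\varepsilon^{-2})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for preconditioned or projected low-rank dynamics. In the last two rows the smoothness constants and the time horizon are fixed, as is $\mu$ in Theorem~\ref{thm:main}, and a $\log\log(n_1+n_2)$ term is omitted.}
\label{tab}
\end{table}

\subsection{Our contributions: a preview}

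We show that the answer is yes for the damped Gauss--Newton iteration \myalg. Its preconditioner is that of \sgd\ \citep{xu} with the coupling between the two factors restored, and it has the same order of cost.

\begin{theorem}[Informal]
Fix the smoothness constants of $f$ and a time horizon, and let $n=n_1+n_2$. With suitably small damping, learning rate and perturbation, the following hold with high probability.
\begin{enumerate}
\item Suppose the proximal gradient iterates for \eqref{eq:nuc} have rank at most $k$, and the gradients there have at most $k$ singular values above $\mu/2$. Then \myalg\ stays within $\varepsilon$ of these iterates at every step once $r\gtrsim k\log\frac{\log n}{\varepsilon\mu}$.
\item With no such hypothesis, \myalg\ with a small weight decay stays within $\varepsilon$ of full-matrix gradient descent at every step once $r\gtrsim\varepsilon^{-2}\log\frac{\log n}{\varepsilon}$.
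\end{enumerate}
\end{theorem}

The first part turns the equality of the optimal values of \eqref{eq:nuc} and \eqref{eq:fac} into an equivalence of algorithms, at the price of logarithmic overparameterization. The second part matches the limit set by low-rank approximation itself. In both cases, guarantees on the training or test error of the full method over that horizon pass to the factorized one, up to the tracking error. Table~\ref{tab} compares with earlier work.

Theorem~\ref{thm:lower} shows that the preconditioner is responsible. Without it, no schedule of initialization scales, learning rates, weight decay and noise achieves tracking at any rank that saves memory.

Our results concern small learning rates. The number of iterations is polynomial in $1/\varepsilon$, $1/\mu$ and $\log n$ and involves no condition number, but the exponents are large and we have not optimized them.

\subsection{Related work}

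\paragraph{Preconditioning for low-rank estimation.}
Scaled gradient descent \citep{tong} converges at a rate free of the condition number; see \citet{lihuang} for a recent sample complexity bound. Damped versions handle overparameterization \citep{zfz,xu}. The preconditioner used here is the Levenberg--Marquardt one, whose local convergence for overparameterized composite problems was established by \citet{diaz}. These results concern the limit of the iterates and rely on RIP or growth conditions.

\paragraph{Low-rank adaptation and full fine-tuning.}
\citet{zp} brought damped preconditioning to low-rank adaptation (LoRA). Several later methods are designed to imitate the full gradient step \citep{lorapro,gaotan,takeda}. Taking the best available step does not by itself bound the part of the gradient that is left out. Other comparisons with full training treat the kernel regime \citep{malladi} or particular losses \citep{rushka}.

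\paragraph{Dynamical low-rank approximation.}
Without damping, weight decay and noise, the continuous-time form of our iteration is the method of \citet{koch}. Its robust error bounds \citep{kieri}, including those for network training \citep{schott}, assume that the vector field is almost tangent to the low-rank manifold. The closest work is \citet{feischl}, which analyzes the damped iteration for general parameterizations in terms of the defect of the least-squares problem solved at each step. At zero factors that defect is the whole gradient. Our main task is to prove that the dynamics controls the unresolved gradient by itself.

\paragraph{Ideas used in the proof.}
For convex losses, rank-deficient local minimizers of a factorized problem are globally optimal \citep{bach,journee}. Lemma~\ref{lem:escape} is a version of this fact along a moving trajectory, and its proof adapts the coupling argument of \citet{jin}. Shrinking singular values to keep room in a sketch is the idea of Frequent Directions \citep{liberty}. The logarithm in Lemma~\ref{lem:spare} parallels the harmonic bound for the cup game of \citet{dietz}.

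\section{Problem formulation}

We write $\|\cdot\|$, $\|\cdot\|_\fro$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_j$ for the $j$-th largest singular value.

\subsection{Model and assumptions}

Fix a learning rate $\eta$, a number of steps $K$, and the horizon $T=\eta K$. The trajectory to be followed is
\begin{equation}\label{eq:prox}
M^\mu_0=0,\qquad M^\mu_{t+1}=\mathsf{SVT}_{\eta\mu}\big(M^\mu_t-\eta\nabla f(M^\mu_t)\big),
\end{equation}
where $\mathsf{SVT}_\tau$ replaces each singular value $\sigma$ by $(\sigma-\tau)_+$. Thus $M^0_t$ is gradient descent. In fine-tuning, $W$ is the change to the pretrained weights.

\begin{assumption}\label{as:f}
There are a closed convex set $\Omega$ and numbers $B,\beta>0$, $\omega\ge0$ such that for all $W,W'\in\Omega$,
\begin{gather*}
\|\nabla f(W)\|_*\le B,\qquad \|\nabla f(W)-\nabla f(W')\|_*\le\beta\|W-W'\|_\fro,\\
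\ip{\nabla f(W)-\nabla f(W')}{W-W'}\ge-\omega\|W-W'\|_\fro^2 .
\end{gather*}
\end{assumption}

Every $C^2$ loss satisfies this on every ball, and $\omega=0$ if $f$ is convex. Replacing $f$ by $f(BT\,\cdot)/(B^2T)$ turns $(\eta,\mu,\beta,\omega)$ into $(\eta/T,\mu/B,\beta T,\omega T)$. It turns the parameters $(\lambda,\alpha)$ below into $(\lambda/(BT),\alpha/\sqrt{BT})$. \emph{We therefore take $B=T=1$ and $\beta\ge1$ from now on}, so that $K=1/\eta$ and errors are measured in units of $BT$.

\begin{remark}[Several layers]
To train several matrices jointly, place them on the diagonal of $W$. The gradient, the factors and the perturbations are then block diagonal, and each block of a factor has $r$ columns. Theorems~\ref{thm:main} and~\ref{thm:gd} and their proofs cover this case.
\end{remark}

\subsection{\texorpdfstring{\myalg}{GN(lambda)} for overparameterized low-rank optimization}

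Stack the factors as $Z=\binom LR$. The derivative of $Z\mapsto LR^\T$ and the damped preconditioner are
\[
\cJ_Z\Delta=\Delta_LR^\T+L\Delta_R^\T,\qquad \cP_Z=\cJ_Z^*\cJ_Z+\lambda\mathcal I,
\]
where $\lambda>0$ is fixed. Starting from $Z_0=0$, we iterate
\begin{equation}\label{eq:alg}
\myalg:\qquad Z_{t+1}=Z_t-\eta\,\cP_{Z_t}^{-1}\nabla f_\mu(Z_t)+\alpha G_t,\qquad W_t=L_tR_t^\T .
\end{equation}
The $G_t$ are independent, each with $d=(n_1+n_2)r$ independent standard Gaussian entries. In particular, $Z_1=\alpha G_0$ is a small random initialization.

The system $\cP_Z\Delta=Y$ reads
\[
\Delta_L(R^\T R+\lambda I)+L\Delta_R^\T R=Y_L,\qquad \Delta_R(L^\T L+\lambda I)+R\Delta_L^\T L=Y_R .
\]
It reduces to an $r\times r$ Sylvester equation for $L^\T\Delta_L$. Hence a step needs only the factor gradients and $O((n_1+n_2)r^2+r^3)$ further operations. Dropping the two coupling terms gives the asymmetric form of \sgd. We keep them because otherwise the part of the gradient lying in both factor subspaces is counted twice.

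\section{Main results}

\paragraph{Choice of parameters.}
Let $\mu\in(0,1]$ be the weight decay and $\varepsilon\in(0,1/2]$ the target accuracy.

\begin{assumption}\label{as:p}
For a sufficiently large universal constant $C_0$, the positive numbers $\lambda,\eta,\alpha$ satisfy
\[
\lambda\le\Big(\frac{\varepsilon\mu e^{-\omega}}{\beta\log(1/\alpha)}\Big)^{C_0},\qquad
\eta\le\lambda^{C_0},\qquad \alpha\le\frac{\eta^4}{3\sqrt d}.
\]
\end{assumption}

These conditions are compatible. Take $\lambda$ to be a large fixed power of $\varepsilon\mu e^{-\omega}/(\beta\log(d+2))$, and then take $\eta=1/K$ and $\alpha$ as large as allowed. With this choice,
\begin{equation}\label{eq:log}
\log K\asymp\log\frac1\lambda\asymp\omega+\log\frac{\beta\log(d+2)}{\varepsilon\mu}.
\end{equation}
Below, $C$ is a sufficiently large universal constant, and neighborhoods are taken in the Frobenius norm.

\subsection{Following the nuclear norm trajectory}

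\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:f} and~\ref{as:p} hold, and $\Omega$ contains the closed $\varepsilon$-neighborhood of $M_t^\mu$ for all $t\le K$. Assume one of the following:
\begin{itemize}
\item[(a)] $r\ge Ck\log(1/\lambda)$, where $k\ge1$ satisfies
\[
\rank(M^\mu_t)\le k\quad\text{and}\quad\sigma_{k+1}\big(\nabla f(M_t^\mu)\big)\le\mu/2\qquad\text{for all }t\le K;
\]
\item[(b)] $r\ge C\mu^{-1}\log(1/\lambda)$.
\end{itemize}
Then, with probability at least $1-\eta$,
\[
\max_{t\le K}\|L_tR_t^\T-M_t^\mu\|_\fro\le\varepsilon .
\]
\end{theorem}

\paragraph{Rank requirement.}
A width below the rank of the trajectory cannot give arbitrarily small error, and (a) exceeds $k$ by one logarithm. The condition on the gradient is a margin condition: the rank bound and \eqref{eq:prox} already imply $\sigma_{2k+1}(\nabla f(M_t^\mu))\le\mu$ for $t<K$. Nothing is assumed about the nonzero singular values of $M_t^\mu$. They may appear, cross and vanish any number of times, and the singular subspaces may rotate freely.

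\paragraph{Convex losses.}
When $\omega=0$, the horizon and the smoothness constants enter the rank in (a) only through the logarithm \eqref{eq:log}. Thus for any sensing operator or sampling pattern, the factorized method follows the standard solver of the convex relaxation for polynomially long times. RIP and incoherence play no role in this comparison.

\subsection{Following full-matrix gradient descent}

\begin{theorem}\label{thm:gd}
Suppose Assumptions~\ref{as:f} and~\ref{as:p} hold with $\mu\le\varepsilon^2e^{-2\omega}/3$, and $\Omega$ contains the closed $\varepsilon$-neighborhood of $M_t^0$ for all $t\le K$. If $r\ge C\mu^{-1}\log(1/\lambda)$, then with probability at least $1-\eta$,
\[
\max_{t\le K}\|L_tR_t^\T-M^0_t\|_\fro\le\varepsilon .
\]
On the same event, $W_{t+1}=W_t-\eta(\nabla f(W_t)+E_t)$ with $\frac1K\sum_{t<K}\|E_t\|\le2\mu$.
\end{theorem}

\paragraph{Optimality.}
For fixed $\omega$, the trajectory error is $\widetilde O(r^{-1/2})$ and the average gradient error is $\widetilde O(1/r)$. No sequence of rank-$r$ matrices does better in general. Indeed, let $f(W)=-\ip FW$, where $F$ has $2r$ nonzero singular values, all equal to $1/(2r)$. Then $M_K^0=F$. Every matrix of rank at most $r$ is at distance at least $1/(2\sqrt r)$ from $F$ in Frobenius norm, and at least $1/(2r)$ in spectral norm.

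\paragraph{Neural networks.}
Consider a fully connected network of fixed depth, with inputs in the unit ball and pretrained weights of bounded spectral norm. Suppose the activation vanishes at zero, and that it and the sample loss have bounded first and second derivatives. By the chain rule, on a ball $\Omega$ the first two derivatives of $f$ are bounded as multilinear forms in the spectral norm, independently of the widths and the sample size. Assumption~\ref{as:f} follows by duality. Theorem~\ref{thm:gd} then shows that the adapted and the fully fine-tuned networks differ by $O(\varepsilon)$ on \emph{every} input in the unit ball. No linearization of the network is involved.

\subsection{The unpreconditioned setting}

Consider any iteration of the form
\begin{equation}\label{eq:plain}
\begin{aligned}
L_{t+1}&=a_tL_t-\eta_t\nabla f(L_tR_t^\T)R_t+\alpha_tG_t,\\
R_{t+1}&=a'_tR_t-\eta'_t\nabla f(L_tR_t^\T)^\T L_t+\alpha'_tG'_t,
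\end{aligned}
\end{equation}
with $L_0=R_0=0$, independent standard Gaussian matrices $G_t,G_t'$, and deterministic nonnegative coefficients. This includes Gaussian initialization at any scale, the usual LoRA initialization, separate learning rates for the two factors, weight decay and injected noise.

\begin{theorem}\label{thm:lower}
Let $f(W)=-\ip FW$ with $F=\diag(2/3,1/3,0,\dots,0)\in\reals^{n\times n}$, so that $M_K^0=F$. For every $r\le n-2$, every iteration \eqref{eq:plain} and every $t$,
\[
\E\|L_tR_t^\T-M_K^0\|_\fro^2\ge1/64 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For the same loss, Theorem~\ref{thm:main}(a) applies with $k=2$ and $\mu=\varepsilon$, and $\|M_t^\mu-M_t^0\|_\fro\le\sqrt2\mu$. So \myalg\ achieves error $O(\varepsilon)$ at rank $O(\log(1/\varepsilon)+\log\log n)$.

\section{Analysis}

This section reduces Theorems~\ref{thm:main} and~\ref{thm:gd} to a few lemmas, which are proved in the appendix. Constants hidden in $O(\cdot)$ and $\lesssim$ are universal and do not depend on $C_0$. We use two consequences of Assumption~\ref{as:p} without comment. First, $\eta$ is smaller than any fixed power of $\lambda$. Second, any fixed positive power of $\lambda$ is smaller than any fixed product of positive constants, $\varepsilon$, $\mu$, $1/\beta$, $e^{-\omega}$ and $1/\log(1/\alpha)$. Note also that $\log(1/\lambda)\le\log(1/\alpha)$.

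Set $F(W)=-\nabla f(\mathrm{Proj}_\Omega W)$, so that the first two bounds in Assumption~\ref{as:f} hold for $F$ everywhere. We run \eqref{eq:alg} for $2K$ steps with $F$ in place of $-\nabla f$. We will show that $W_t\in\Omega$ for $t\le K$, so this does not change the first $K$ steps.

\subsection{Preliminaries: the unresolved gradient}

Write $\widehat X=\left(\begin{smallmatrix}0&X\\X^\T&0\end{smallmatrix}\right)$ and $W=LR^\T$. Directly from the definition,
\[
\cJ_Z^*X=\widehat XZ,\qquad \cJ_ZZ=2W,\qquad \|\cJ_Z\Delta\|_*\le\|Z\|_\fro\|\Delta\|_\fro .
\]
For any $Z$ and any matrix $F$ with $\|F\|_*\le1$, define the \emph{velocity} and the \emph{residual}
\[
D(Z,F)=\cP_Z^{-1}(\widehat F-\mu I)Z,\qquad N(Z,F)=F-\cJ_ZD(Z,F).
\]

\begin{proposition}\label{prop}
One has
\begin{gather}
\lambda D=(\widehat N-\mu I)Z,\label{eq:key}\\
\|N\|\le2,\qquad \ip ZD\le1,\qquad \|F-N\|_\fro^2\le4-2\ip ZD.\label{eq:basic}
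\end{gather}
For a second pair $(Z',F')$, put $\delta=Z'-Z$ and $X=F'-F-\cJ_\delta D$. Then
\begin{gather}
D'-D=\cP_{Z'}^{-1}\big[(\widehat N-\mu I)\delta+\cJ_{Z'}^*X\big],\label{eq:diffD}\\
\|N'-N\|_\fro\le\|F'-F\|_\fro+\|\delta\|_\fro\big(\|D\|_\fro+3\lambda^{-1/2}\big).\label{eq:diffN}
\end{gather}
\end{proposition}

Let $F_t=F(W_t)$, $D_t=D(Z_t,F_t)$ and $N_t=N(Z_t,F_t)$, so that $Z_{t+1}=Z_t+\eta D_t+\alpha G_t$. Let $\cE$ be the event that $\alpha\|G_t\|_\fro\le\eta^2$ for all $t<2K$. By Markov's inequality, $\mathbb P(\cE^c)\le2K\alpha^2d/\eta^4\le\eta^3$.

\begin{lemma}\label{lem:basic}
On $\cE$, for all $t\le2K$,
\[
\|Z_t\|_\fro\le3,\qquad \|L_t^\T L_t-R_t^\T R_t\|_*\lesssim\eta/\lambda^2,\qquad \eta\sum_{s<t}\ip{Z_s}{D_s}\ge-\lambda .
\]
For $t<2K$, also $\|Z_{t+1}-Z_t\|_\fro\lesssim\eta/\lambda$ and
\begin{equation}\label{eq:W}
\|W_{t+1}-W_t-\eta(F_t-N_t)\|_*\lesssim\eta^2/\lambda^2 .
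\end{equation}
\end{lemma}

Both statements are proved in Appendix~\ref{app:pre}.

\subsection{Proof roadmap}

By \eqref{eq:W}, the product follows the proximal trajectory if $N_t$ behaves like a subgradient of $\mu\|\cdot\|_*$ at $W_t$. The difficult part is the constraint $\|N_t\|\le\mu$, whose violation we denote by
\[
\gamma_t=(\|N_t\|-\mu)_+ .
\]
Call $t$ \emph{spare} if there is a unit vector $g$ with $\|Z_tg\|^2\le3\lambda$. With several layers, we require one such vector in each block.
\begin{itemize}
\item \emph{Step I: the factors move slowly.} The preconditioner has an inverse of norm $1/\lambda$, yet the mean of $\|D_t\|_\fro^2$ is only logarithmic in $1/\lambda$.
\item \emph{Step II: a spare column forces a small residual.} If $t$ is spare and $\gamma_t$ is not small, then \eqref{eq:key} is strongly unstable. With high probability this is incompatible with slow motion.
\item \emph{Step III: weight decay keeps a column spare.} A gradient with $k$ large directions can keep only $O(k\log(1/\lambda))$ columns in use.
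\end{itemize}

\subsection{Step I: the factors move slowly}

\begin{lemma}\label{lem:energy}
On $\cE$,
\[
\sum_{t<2K}\big(\eta\|D_t\|_\fro^2+\|F_{t+1}-F_t\|_*\big)\lesssim\beta\log(1/\lambda).
\]
\end{lemma}

Decrease of the loss would give only a bound of order $1/\lambda$, which is too weak for Step~II. The proof, in Appendix~\ref{app:energy}, instead uses the potential $\ip{\widehat F-\mu I}{\log(I+ZZ^\T/\lambda)}$.

\subsection{Step II: a spare column forces a small residual}

\begin{lemma}\label{lem:escape}
There is an event $\cE'\subset\cE$ of probability at least $1-\eta$ on which
\[
\eta\sum_{t<K,\ t\ \mathrm{spare}}\gamma_t\le\lambda^{1/11}.
\]
\end{lemma}

Monotonicity of the subdifferential converts this into a tracking bound.

\begin{lemma}\label{lem:compare}
Let $\mu'\in\{0,\mu\}$, and suppose $M_s:=M_s^{\mu'}\in\Omega$ for all $s\le K$. Then
\begin{equation}\label{eq:holder}
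\|M_s-M_{s'}\|_\fro\le2\sqrt{\eta|s-s'|}\qquad(s,s'\le K).
\end{equation}
On $\cE'$, if $t\le K$ and every $s<t$ is spare and has $W_s\in\Omega$, then
\[
\|W_t-M_t\|_\fro^2\le e^{2\omega}\big(2(\mu-\mu')+3\lambda^{1/11}\big).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:escape}.

\subsection{Step III: weight decay keeps a column spare}

\begin{lemma}\label{lem:spare}
Work on $\cE$. Let $0\le t_0\le t\le K$, and let $\Pi$ be an orthogonal projector on $\reals^{n_1}$ of corank $k\ge0$. Suppose that for $t_0\le s<t$, the matrix $\Pi F_s$ is the sum of a matrix of spectral norm at most $3\mu/4$ and a matrix of nuclear norm at most $b$. Then $t$ is spare provided that, for a universal constant $C_1$,
\[
r\ge C_1\left[1+\Big(k+\frac b\mu\Big)\log\frac1\lambda+\frac{\|\Pi W_{t_0}\|_\fro^2+\lambda\|L_{t_0}\|_\fro^2}{(\lambda+\mu\eta(t-t_0)/8)^2}\right].
\]
\end{lemma}

This lemma assumes nothing about $N_t$, which prevents a circular argument with Step~II. Its proof, in Appendix~\ref{app:spare}, rests on the fact that $N_t$ cancels exactly from the derivative of $WW^\T+\lambda LL^\T$.

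\subsection{Proofs of main theorems}

We work on $\cE'$. Put $\varepsilon_0=\lambda^{1/24}\le\varepsilon$, and note that $3e^{2\omega}\lambda^{1/11}\le\varepsilon_0^2$.

\paragraph{Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:gd}.}
Apply Lemma~\ref{lem:spare} with $\Pi=I$, $b=1$ and $t_0=0$. Since $Z_0=0$, every $t\le K$ is spare. We now use Lemma~\ref{lem:compare} inductively in $t$. For $\mu'=\mu$ it gives $\|W_t-M_t^\mu\|_\fro\le\varepsilon_0$. For $\mu'=0$ it gives $\|W_t-M_t^0\|_\fro^2\le3\mu e^{2\omega}\le\varepsilon^2$. In either case $W_t\in\Omega$, so the induction continues. Finally, \eqref{eq:W} and Lemma~\ref{lem:escape} give
\[
\eta\sum_{t<K}\|E_t\|\le\mu+\lambda^{1/11}+O(\eta/\lambda^2)\le2\mu .
\]

\paragraph{Theorem~\ref{thm:main}(a).}
Write $M_t=M_t^\mu$. We claim that $t$ is spare whenever $\|W_s-M_s\|_\fro\le\varepsilon_0$ for all $s\le t$. Given the claim, Lemma~\ref{lem:compare} extends this bound from $t$ to $t+1$, and the theorem follows by induction.

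Let $t_0=\max\{0,\,t-\lceil\lambda^{1/48}/\eta\rceil\}$. Let $\Pi$ project onto the orthogonal complement of the span of the columns of $M_{t_0}$ and the top $k$ left singular vectors of $F(M_{t_0})$. Its corank is at most $2k$. For $t_0\le s<t$, the hypothesis and \eqref{eq:holder} give
\[
\|\Pi F_s\|\le\mu/2+\beta\big(\varepsilon_0+2\lambda^{1/96}\big)\le3\mu/4 .
\]
So Lemma~\ref{lem:spare} applies with $b=0$. If $t_0=0$, the last term in its condition vanishes. Otherwise the numerator of that term is at most $\varepsilon_0^2+9\lambda\le2\varepsilon_0^2$, because $\Pi M_{t_0}=0$. Its denominator is at least $(\mu\lambda^{1/48}/8)^2\ge\varepsilon_0^2$. Hence $r\ge Ck\log(1/\lambda)$ makes $t$ spare. \qed

\section{Discussions}

With damped preconditioning and logarithmic overparameterization, a factorized model can be trained along the same path as the full matrix, for any smooth loss. Questions about what it learns over a given horizon then reduce to questions about \eqref{eq:prox}. Several problems remain.
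\begin{itemize}
\item \emph{Practical learning rates.} What is the largest $\eta$ that permits tracking, and does the result survive minibatch gradients?
\item \emph{Randomness only at initialization.} Our perturbation is polynomially small but is added at every step. We do not know whether $G_0$ alone suffices.
\item \emph{Tensors and deeper factorizations.} Steps I and III use identities specific to a product of two matrices. Analogues for tensor networks would be of interest in both learning and simulation.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:pre}

\subsection{Proof of Proposition~\ref{prop}}

The definition of $D$ says $\cJ^*\cJ D+\lambda D=\cJ^*F-\mu Z$, which is \eqref{eq:key}. Let $\cL X:=\cJ\cJ^*X=LL^\T X+XRR^\T$. Applying $\cJ$ to \eqref{eq:key} gives $(\cL+\lambda)N=\lambda F+2\mu W$. Now
\[
(\cL+\lambda)^{-1}X=\int_0^\infty e^{-\lambda s}e^{-sLL^\T}Xe^{-sRR^\T}\,ds ,
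\]
so $\|\lambda(\cL+\lambda)^{-1}F\|\le1$. For unit $u$ we have $\int_0^\infty\|L^\T e^{-sLL^\T}u\|^2ds\le1/2$, and likewise for $R$. Cauchy--Schwarz gives $\|(\cL+\lambda)^{-1}W\|\le1/2$. Hence $\|N\|\le1+\mu\le2$.

Put $q=\ip Z{\cP^{-1}Z}\ge0$. Since $\cJ\cP^{-1}=(\cL+\lambda)^{-1}\cJ$,
\[
\ip ZD=2\ip{(\cL+\lambda)^{-1}W}F-\mu q\le1-\mu q .
\]
Also $F-N=\cJ\cP^{-1}\cJ^*F-\mu\cJ\cP^{-1}Z$ and $\|\cJ\cP^{-1/2}\|\le1$. Thus $\|F-N\|_\fro^2\le2+2\mu^2q\le4-2\ip ZD$, which completes \eqref{eq:basic}.

Subtracting the equations for the two pairs gives
\[
\lambda(D'-D)=(\widehat N-\mu I)\delta+\cJ_{Z'}^*(N'-N),\qquad N'-N=X-\cJ_{Z'}(D'-D).
\]
Eliminating $N'-N$ gives \eqref{eq:diffD}. Substituting back,
\[
N'-N=(\mathcal I-\cJ_{Z'}\cP_{Z'}^{-1}\cJ_{Z'}^*)X-\cJ_{Z'}\cP_{Z'}^{-1}(\widehat N-\mu I)\delta .
\]
The first operator is a contraction, $\|\cJ_{Z'}\cP_{Z'}^{-1}\|\le\lambda^{-1/2}$, and $\|\widehat N-\mu I\|\le3$. This proves \eqref{eq:diffN}. \qed

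\subsection{Proof of Lemma~\ref{lem:basic}}

If $\|Z_t\|_\fro\le3$, then $\|D_t\|_\fro\le9/\lambda$ by \eqref{eq:key}. So $\|Z_{t+1}-Z_t\|_\fro\lesssim\eta/\lambda$ and
\[
\|Z_{t+1}\|_\fro^2=\|Z_t\|_\fro^2+2\eta\ip{Z_t}{D_t}+O(\eta^2/\lambda^2).
\]
By \eqref{eq:basic} and induction, $\|Z_t\|_\fro^2\le5$ for $t\le2K$. Summing the display gives the lower bound on $\eta\sum_{s<t}\ip{Z_s}{D_s}$. Expanding $L_{t+1}R_{t+1}^\T$ gives \eqref{eq:W}.

Let $\Theta=\diag(I,-I)$, so that $Z^\T\Theta Z=L^\T L-R^\T R$. Since $\Theta\widehat N+\widehat N\Theta=0$, equation \eqref{eq:key} yields
\[
Z_{t+1}^\T\Theta Z_{t+1}=(1-2\eta\mu/\lambda)Z_t^\T\Theta Z_t+O(\eta^2/\lambda^2)
\]
in nuclear norm. Summing over at most $2K$ steps finishes the proof. \qed

\subsection{Reduction to balanced factors}

We use a standard fact about matrix functions. Let $\varphi(x)=\int e^{isx}\check\varphi(s)\,ds$ be smooth and compactly supported. Duhamel's formula for $e^{isA}$ shows that for $j=1,2$ and symmetric matrices of any size,
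\begin{equation}\label{eq:duhamel}
\|\mathrm d^j\varphi(A)[H_1,\dots,H_j]\|_*\le\Big(\int|s|^j|\check\varphi(s)|\,ds\Big)\prod_{i\le j}\|H_i\|_* .
\end{equation}
In particular, $A\mapsto\varphi(A)$ is Lipschitz in nuclear norm, with a dimension-free constant.

Call $Z$ \emph{balanced} if $L^\T L=R^\T R$. Call a real function $\Phi(Z,u)$ \emph{tame} if its first two derivatives are bounded by $\lambda^{-O(1)}$ on $\{\|Z\|_\fro\le4,\ u\ge\lambda\}$. The next lemma lets us compute the increments of tame functions by differentiating at balanced points.

\begin{lemma}\label{lem:transfer}
On $\cE$, for each $t<2K$ there is a balanced $\bar Z_t$ such that $\bar D_t=D(\bar Z_t,F_t)$ satisfies $\|\bar D_t\|_\fro^2=\|D_t\|_\fro^2+O(\lambda)$. Moreover, if $\Phi$ is tame, $|c|\le1$ and $\min\{u,u+c\eta\}\ge\lambda$, then
\[
\Phi(Z_{t+1},u+c\eta)-\Phi(Z_t,u)=\eta\,\mathrm d\Phi(\bar Z_t,u)[\bar D_t,c]+O(\eta\lambda).
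\]
\end{lemma}

\begin{proof}
Appending zero rows to $R$ and zero columns to $F$ only pads $D$ and $N$ with zeros, and leaves the two potentials used below unchanged. So we may assume that each block of $R_t$ has at least $r$ rows. Write $R_t=V(R_t^\T R_t)^{1/2}$ with $V^\T V=I$, and set $\bar L_t=L_t$, $\bar R_t=V(L_t^\T L_t)^{1/2}$.

For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|_\fro^2\le\|A-A'\|_*$ \citep{powers}. Lemma~\ref{lem:basic} therefore gives $\|\bar Z_t-Z_t\|_\fro\lesssim\sqrt\eta/\lambda$. By \eqref{eq:diffD}, $\|\bar D_t-D_t\|_\fro\le\sqrt\eta\,\lambda^{-O(1)}$, which gives the first claim. Taylor's formula gives the second with error $\eta^{3/2}\lambda^{-O(1)}\le\eta\lambda$.
\end{proof}

\section{Proof for Step I}\label{app:energy}

We prove Lemma~\ref{lem:energy}. By \eqref{eq:basic} and Lemma~\ref{lem:basic}, $\eta\sum_{t<2K}\|F_t-N_t\|_\fro^2\le9$. By \eqref{eq:W} and Cauchy--Schwarz,
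\begin{equation}\label{eq:var}
\sum_{t<2K}\|F_{t+1}-F_t\|_*\le\beta\sum_{t<2K}\|W_{t+1}-W_t\|_\fro\lesssim\beta .
\end{equation}
For $\|F\|_*\le1$, define
\[
\Phi_F(Z)=\ip{\widehat F-\mu I}{\log(I+ZZ^\T/\lambda)} .
\]
This function is tame. Indeed, $\|\widehat F-\mu I\|\le2$, the derivatives of $Z\mapsto ZZ^\T$ are bounded from Frobenius to nuclear norm, and \eqref{eq:duhamel} applies to a smooth cutoff of $\log(1+x/\lambda)$.

We claim that at every balanced $Z$,
\begin{equation}\label{eq:gain}
\mathrm d\Phi_F(Z)[D]\ge2\|D\|_\fro^2,\qquad D=D(Z,F).
\end{equation}
Write $L=U\Sigma^{1/2}P^\T$ and $R=V\Sigma^{1/2}P^\T$, where $\Sigma$ is positive diagonal and $U,V,P$ have orthonormal columns. Put $O=UV^\T$. Then $Z=\widehat OZ=\cJ^*O$, and hence
\[
D=\widehat HZ,\qquad H=(\cL+\lambda)^{-1}(F-\mu O).
\]
Moreover, $\diag(LL^\T,RR^\T)=|\widehat W|$, $ZZ^\T=|\widehat W|+\widehat W$ and $\widehat O=\operatorname{sgn}\widehat W$.

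Work in an orthonormal eigenbasis of $\widehat W$, with eigenvalues $x_i$. In this basis $ZZ^\T$ is diagonal with entries $p_i=|x_i|+x_i$. Its derivative in the direction $D$ has entries $(p_i+p_j)\widehat H_{ij}$, and
\[
(\widehat F-\mu\widehat O)_{ij}=(\lambda+|x_i|+|x_j|)\widehat H_{ij}.
\]
The derivative of a matrix function multiplies entries by divided differences \citep[Theorem~V.3.3]{bhatia}. The logarithmic mean is at most the arithmetic mean, so the divided difference $\ell_{ij}$ of $\log$ at $\lambda+p_i$ and $\lambda+p_j$ satisfies
\[
\ell_{ij}\ge\frac2{2\lambda+p_i+p_j}\ge\frac1{\lambda+|x_i|+|x_j|}.
\]
The matrix $I-\widehat O$ is diagonal and vanishes where $p_i>0$, so we may replace $I$ by $\widehat O$ in the derivative. Therefore
\[
\mathrm d\Phi_F(Z)[D]=\sum_{i,j}(\widehat F-\mu\widehat O)_{ij}\,\ell_{ij}(p_i+p_j)\widehat H_{ij}\ge\sum_{i,j}(p_i+p_j)\widehat H_{ij}^2=2\|D\|_\fro^2 ,
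\]
which is \eqref{eq:gain}.

By Lemma~\ref{lem:transfer} and \eqref{eq:gain},
\[
\Phi_{F_{t+1}}(Z_{t+1})-\Phi_{F_t}(Z_t)\ge2\eta\|D_t\|_\fro^2-O(\eta\lambda)-2\|F_{t+1}-F_t\|_*\log(1+9/\lambda).
\]
The potential starts at zero and never exceeds $2\log(1+9/\lambda)$. Summing and using \eqref{eq:var} proves the lemma. \qed

\section{Proofs for Step II}\label{app:escape}

\subsection{Proof of Lemma~\ref{lem:escape}}

Let $m=\lceil\lambda^{4/5}/\eta\rceil$ and $h=\eta m\in[\lambda^{4/5},2\lambda^{4/5}]$. Call $t<K$ \emph{quiet} if $\alpha\|G_s\|_\fro\le\eta^2$ for $t\le s<t+m$, and
\[
\|D_t\|_\fro^2\le\lambda^{-1/10},\qquad \sum_{s=t}^{t+m-1}\big(\eta\|D_s\|_\fro^2+\|F_{s+1}-F_s\|_*\big)\le h\lambda^{-1/10}.
\]
Each $s$ lies in at most $m$ of these windows. By Lemma~\ref{lem:energy}, on $\cE$ the fraction of $t<K$ that are not quiet is $O(\beta\lambda^{1/10}\log(1/\lambda))$. We will prove that for each $t<K$,
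\begin{equation}\label{eq:rare}
\mathbb P\big(\|Z_t\|_\fro\le3,\ t\text{ is spare and quiet},\ \gamma_t>\lambda^{1/10}\big)\lesssim\alpha^2 .
\end{equation}
Remove these $K$ events from $\cE$ to obtain $\cE'$. Its complement has probability at most $\eta^3+O(K\alpha^2)\le\eta$. Since $\gamma_t\le2$, on $\cE'$ the sum in the lemma is at most $\lambda^{1/10}+O(\beta\lambda^{1/10}\log(1/\lambda))\le\lambda^{1/11}$.

To prove \eqref{eq:rare}, condition on $G_0,\dots,G_{t-1}$. Assume that $\|Z_t\|_\fro\le3$, that $t$ is spare, and that $\gamma_t>\lambda^{1/10}$.

\paragraph{Step 1: an unstable direction.}
Let $\cP_t=\cP_{Z_t}$, and use the fixed norm
\[
\|\Delta\|_t^2=\ip\Delta{\cP_t\Delta}=\|\cJ_{Z_t}\Delta\|_\fro^2+\lambda\|\Delta\|_\fro^2 .
\]
It satisfies $\|\Delta\|_\fro\le\lambda^{-1/2}\|\Delta\|_t$ and $\|\cP_t^{-1}Y\|_t\le\lambda^{-1/2}\|Y\|_\fro$. The operator $\mathcal A\Delta=\cP_t^{-1}(\widehat N_t-\mu I)\Delta$ is self-adjoint for this norm, with operator norm at most $3/\lambda$.

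Let $(u,v)$ be a top singular pair of $N_t$, chosen within one block. Let $g$ be a unit vector of that block with $\|Z_tg\|^2\le3\lambda$. The matrix $\Delta=2^{-1/2}\binom uv g^\T$ satisfies
\[
\ip\Delta{(\widehat N_t-\mu I)\Delta}=\gamma_t,\qquad \|\Delta\|_t^2\le\|Z_tg\|^2+\lambda\le4\lambda .
\]
So the largest eigenvalue $a$ of $\mathcal A$ is at least $\lambda^{-9/10}/4$. Let $\Xi$ be a corresponding eigenvector with $\|\Xi\|_\fro=1$.

\paragraph{Step 2: two quiet runs.}
Condition further on all later perturbations and on the part of $G_t$ orthogonal to $\Xi$. Only $x=\ip{G_t}\Xi\sim\mathcal N(0,1)$ remains random. Suppose two values $x,x'$ both make $t$ quiet, and denote the two runs by $Z_s,Z_s'$. By Cauchy--Schwarz and \eqref{eq:diffN}, each run satisfies, for $t\le s\le t+m$,
\begin{equation}\label{eq:local}
\eta\sum_{j=t}^{t+m-1}\|D_j\|_\fro\lesssim\lambda^{3/4},\qquad\|Z_s-Z_t\|_\fro\lesssim\lambda^{3/4},\qquad\|N_s-N_t\|_\fro\lesssim\lambda^{1/4}.
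\end{equation}
In particular $\|(\cJ_{Z_s'}-\cJ_{Z_t})\Delta\|_\fro\lesssim\lambda^{1/4}\|\Delta\|_t$ for every $\Delta$. Hence
\begin{equation}\label{eq:metric}
\big\|\cP_t^{1/2}\cP_{Z_s'}^{-1}\cP_t^{1/2}-\mathcal I\big\|\lesssim\lambda^{1/4}.
\end{equation}

Let $\delta_s=Z_s'-Z_s$, so that $\delta_{t+1}=\alpha(x'-x)\Xi$. For $t<s<t+m$ the perturbations cancel, and \eqref{eq:diffD} gives $\delta_{s+1}=(\mathcal I+\eta\mathcal A)\delta_s+\eta e_s$, where
\[
e_s=(\cP_{Z_s'}^{-1}-\cP_t^{-1})(\widehat N_t-\mu I)\delta_s+\cP_{Z_s'}^{-1}(\widehat N_s-\widehat N_t)\delta_s+\cP_{Z_s'}^{-1}\cJ_{Z_s'}^*\big(F_s'-F_s-\cJ_{\delta_s}D_s\big).
\]
By \eqref{eq:local} and \eqref{eq:metric}, the first two terms have $\|\cdot\|_t$-norm $O(\lambda^{-3/4})\|\delta_s\|_t$. For the third term, \eqref{eq:metric} gives $\|\cP_{Z_s'}^{-1}\cJ_{Z_s'}^*X\|_t\lesssim\|X\|_\fro$. Also $W_s'-W_s=\cJ_{(Z_s+Z_s')/2}\delta_s$, so $\|F_s'-F_s\|_\fro\lesssim\beta\|\delta_s\|_t$. Thus $\|e_s\|_t\le\kappa_s\|\delta_s\|_t$, with
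\[
\kappa_s\lesssim\lambda^{-3/4}+\beta+\lambda^{-1/2}\|D_s\|_\fro,\qquad \kappa:=\eta\sum_{s=t+1}^{t+m-1}\kappa_s\lesssim\lambda^{1/20}.
\]

\paragraph{Step 3: the runs separate.}
Put $\rho=1+\eta a$. Since $3\eta/\lambda\le1$, this is the operator norm of $\mathcal I+\eta\mathcal A$. The recursion first gives $\|\delta_s\|_t\le e^\kappa\rho^{s-t-1}\|\delta_{t+1}\|_t$. Unrolling it then gives
\[
\|\delta_{t+m}-\rho^{m-1}\delta_{t+1}\|_t\le\kappa e^\kappa\rho^{m-1}\|\delta_{t+1}\|_t\le\tfrac12\rho^{m-1}\|\delta_{t+1}\|_t .
\]
By Assumption~\ref{as:p}, $\rho^{m-1}\ge e^{ah/4}\ge\exp(\lambda^{-1/10}/16)\ge\alpha^{-3}$. Hence
\[
\|\delta_{t+m}\|_t\ge\tfrac12\alpha^{-2}\sqrt\lambda\,|x-x'| .
\]
On the other hand, \eqref{eq:local} and $\|Z_t\|_\fro\le3$ give $\|\delta_{t+m}\|_t\lesssim\lambda^{3/4}$. So the values of $x$ that make $t$ quiet form a set of diameter $O(\alpha^2)$. Its Gaussian measure is $O(\alpha^2)$, which proves \eqref{eq:rare}. \qed

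\subsection{Proof of Lemma~\ref{lem:compare}}

Write $M_{s+1}=M_s+\eta(F(M_s)-N_s^\circ)$. Soft thresholding gives $N_s^\circ\in\mu'\partial\|M_{s+1}\|_*$ and
\[
\|M_{s+1}\|_*+\eta\|N_s^\circ\|_*=\|M_s+\eta F(M_s)\|_*\le\|M_s\|_*+\eta .
\]
Thus $\|M_s\|_*\le1$ for $s\le K$, and $\eta\sum_{s<K}\|N_s^\circ\|_*\le1$. Since $\|N_s^\circ\|_\fro^2\le\|N_s^\circ\|_*$, we get $\sum_{s<K}\|M_{s+1}-M_s\|_\fro^2\le4\eta$. Cauchy--Schwarz gives \eqref{eq:holder}.

For $s<t$, put $\Delta_s=W_s-M_s$ and $X_s=W_s-M_{s+1}$. Then $\Delta_{s+1}=X_s+(W_{s+1}-W_s)$ and $\Delta_s=X_s+(M_{s+1}-M_s)$. Expanding both squares and using Lemma~\ref{lem:basic},
\[
\|\Delta_{s+1}\|_\fro^2-\|\Delta_s\|_\fro^2\le2\eta\ip{F_s-F(M_s)}{X_s}-2\eta\ip{N_s-N_s^\circ}{X_s}+O(\eta^2/\lambda^2).
\]
By Assumption~\ref{as:f} and \eqref{eq:holder}, the first inner product is at most $\omega\|\Delta_s\|_\fro^2+4\sqrt\eta$.

Pairing \eqref{eq:key} with $Z_s$ and using $\|Z_s\|_\fro^2\ge2\|W_s\|_*$ gives
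\[
\ip{N_s}{W_s}\ge\mu\|W_s\|_*+\tfrac\lambda2\ip{Z_s}{D_s}.
\]
Moreover, $\ip{N_s}{M_{s+1}}\le(\mu+\gamma_s)\|M_{s+1}\|_*$, and the subgradient inequality gives $\ip{N_s^\circ}{X_s}\le\mu'(\|W_s\|_*-\|M_{s+1}\|_*)$. Together,
\[
\ip{N_s-N_s^\circ}{X_s}\ge-(\mu-\mu')-\gamma_s+\tfrac\lambda2\ip{Z_s}{D_s}.
\]
Sum over $s<t$ and apply Lemmas~\ref{lem:basic} and~\ref{lem:escape}:
\[
\|\Delta_t\|_\fro^2\le2\omega\eta\sum_{s<t}\|\Delta_s\|_\fro^2+2(\mu-\mu')+3\lambda^{1/11}.
\]
The discrete Gr\"onwall inequality completes the proof. \qed

\section{Proof for Step III}\label{app:spare}

We prove Lemma~\ref{lem:spare}. Let $Q=WW^\T+\lambda LL^\T$, and use a dot for the derivative in the direction $D(Z,F)$. By \eqref{eq:key}, $\dot W=F-N$ and $\lambda\dot L=NR-\mu L$. The terms containing $N$ cancel, leaving
\begin{equation}\label{eq:Q}
\dot Q=FW^\T+WF^\T-2\mu LL^\T .
\end{equation}

Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $x\ge0$, let $\psi(x)=1-\zeta(1/(1+x))$. Then $0\le\psi(x)\lesssim x$, and $\psi(x)=1$ for $x\ge1$. Define
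\[
\Psi(Z,u)=\tr\psi(\Pi Q\Pi/u^2),
\]
a smoothed count of the eigenvalues of $\Pi Q\Pi$ above $u^2$. It is tame, by \eqref{eq:duhamel} applied to a compactly supported extension of $\psi-1$.

We let the threshold decrease at the rate $\dot u=-\mu/8$. The main claim is that if $Z$ is balanced, $u\ge\lambda$, and $\Pi F$ splits as in the lemma, then
\begin{equation}\label{eq:Psi}
\dot\Psi\lesssim(b+\mu k)/u .
\end{equation}

\paragraph{Step 1: removing the projector.}
Set
\[
Y_\Pi=\Pi(I+\Pi Q\Pi/u^2)^{-1}\Pi,\qquad \Gamma_\Pi=Y_\Pi\zeta'(Y_\Pi)Y_\Pi=\Pi\,\psi'(\Pi Q\Pi/u^2)\,\Pi .
\]
Let $Y,\Gamma$ be the same matrices for $\Pi=I$. By the block inversion formula, $Y-Y_\Pi$ has rank at most $k$. Both matrices are positive semidefinite contractions, so $\|Y-Y_\Pi\|_*\le k$. Also
\begin{equation}\label{eq:YQY}
Y_\Pi QY_\Pi=u^2(Y_\Pi-Y_\Pi^2),
\end{equation}
and likewise for $Y$.

Let $A$ be any matrix with $AA^\T\preceq Q$. By \eqref{eq:YQY}, $\|Y_\Pi A\|\le u$ and $\|YA\|\le u$. We decompose
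\[
(\Gamma-\Gamma_\Pi)A=\big(Y\zeta'(Y)-Y_\Pi\zeta'(Y_\Pi)\big)YA+Y_\Pi\zeta'(Y_\Pi)(Y-Y_\Pi)A .
\]
The first term has nuclear norm $O(ku)$ by \eqref{eq:duhamel}. The second has rank at most $k$ and spectral norm $O(u)$. Thus
\begin{equation}\label{eq:GammaA}
\|\Gamma_\Pi A\|\lesssim u,\qquad\|(\Gamma-\Gamma_\Pi)A\|_*\lesssim ku .
\end{equation}
Similarly, \eqref{eq:YQY} and \eqref{eq:duhamel}, applied to $y\mapsto(y-y^2)\zeta'(y)$, give
\begin{equation}\label{eq:GammaQ}
|\tr(\Gamma_\Pi Q)-\tr(\Gamma Q)|\lesssim ku^2 .
\end{equation}

\paragraph{Step 2: bounding the derivative.}
Put $S=LL^\T$. Balance gives $WW^\T=S^2$ and $Q=S^2+\lambda S$, so \eqref{eq:GammaA} applies to both $A=W$ and $A=S$. By \eqref{eq:Q},
\[
u^2\dot\Psi=2\ip{\Pi F}{\Gamma_\Pi W}-2\mu\tr(\Gamma_\Pi S)+\frac\mu{4u}\tr(\Gamma_\Pi Q).
\]
The matrix $\Gamma=\psi'(Q/u^2)$ is positive semidefinite and commutes with $S$. It vanishes on the eigenvectors of $S$ with eigenvalue at least $u$. Hence
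\[
\|\Gamma W\|_*=\tr(\Gamma S),\qquad \tr(\Gamma Q)\le(u+\lambda)\tr(\Gamma S)\le2u\tr(\Gamma S).
\]
The splitting of $\Pi F$ gives $\ip{\Pi F}{\Gamma_\Pi W}\le\frac{3\mu}4\|\Gamma_\Pi W\|_*+b\|\Gamma_\Pi W\|$. Combining these facts with \eqref{eq:GammaA} and \eqref{eq:GammaQ},
\[
u^2\dot\Psi\le\Big(\frac32-2+\frac12\Big)\mu\tr(\Gamma S)+O(bu+\mu ku).
\]
The first term is zero, which proves \eqref{eq:Psi}.

\paragraph{Step 3: counting columns.}
Let $u_s=\lambda+\mu\eta(t-s)/8$ for $t_0\le s\le t$. Then
\[
\sum_{s=t_0}^{t-1}\frac\eta{u_s}\le\int_0^1\frac{dx}{\lambda+\mu x/8}\lesssim\frac1\mu\log\frac1\lambda .
\]
Lemma~\ref{lem:transfer}, the bound \eqref{eq:Psi} and $\psi(x)\lesssim x$ now yield
\[
\Psi(Z_t,\lambda)\lesssim\frac{\|\Pi W_{t_0}\|_\fro^2+\lambda\|L_{t_0}\|_\fro^2}{u_{t_0}^2}+\Big(k+\frac b\mu\Big)\log\frac1\lambda+1 .
\]
By interlacing, $Q(Z_t)$ has at most $\Psi(Z_t,\lambda)+k$ eigenvalues of size at least $\lambda^2$. This number is less than $r$ if $C_1$ is large.

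Since $Q(Z_t)\succeq\lambda L_tL_t^\T$, fewer than $r$ singular values of $L_t$ are at least $\sqrt\lambda$. Each block therefore contains a unit vector $g$ with $\|L_tg\|^2<\lambda$. By Lemma~\ref{lem:basic}, $\|R_tg\|^2\le2\lambda$. So $t$ is spare. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $t$, and put $\theta^2=\E\|L_tR_t^\T-F\|_\fro^2$. Since $F$ is diagonal, the pairs $((L_t)_{ij},(R_t)_{ij})$ are centered and independent across $(i,j)$. With $x=F_{ii}$, such a pair has the law of
\[
p(x)=\sum_{j\ge0}p_jx^j,\qquad q(x)=\sum_{j\ge0}q_jx^j .
\]
By induction on $t$ in \eqref{eq:plain}, each $p_j$ and $q_j$ is a nonnegative linear combination of independent standard Gaussians. The even $p_j$ and the odd $q_j$ involve only the variables $G_s$, and the others involve only the variables $G'_s$. Hence
\[
\phi(x):=r\,\E[p(x)q(x)]
\]
is an odd polynomial with nonnegative coefficients. The mean of the $i$-th diagonal entry of $L_tR_t^\T$ is $\phi(F_{ii})$, so
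\begin{equation}\label{eq:means}
\phi(2/3)\le2/3+\theta,\qquad\phi(1/3)\ge1/3-\theta .
\end{equation}

Take $x=2/3$, and let $V=\E p(x)^2\,\E q_0^2+\E p_0^2\,\E q(x)^2$. The entries $(1,i)$ and $(i,1)$ with $i\ge3$ contribute $(n-2)rV$ to $\theta^2$. Thus $r^2V\le\theta^2$.

All covariances among the coefficients are nonnegative, so $x^2\E p_1^2\le\E p(x)^2$ and $x^2\E q_1^2\le\E q(x)^2$. By Cauchy--Schwarz,
\[
x\phi'(0)=rx\,\E[p_1q_0+p_0q_1]\le r\sqrt{2V}\le\sqrt2\,\theta .
\]
All other terms of $\phi$ have degree at least three. Therefore
\[
\phi(1/3)\le\frac{\phi'(0)}3+\frac{\phi(2/3)}8\le\frac\theta{\sqrt2}+\frac{2/3+\theta}8 .
\]
Combined with \eqref{eq:means}, this gives $1/4\le(1+2^{-1/2}+1/8)\theta\le2\theta$. So $\theta^2\ge1/64$. \qed

\end{document}
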